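# Convolutional Networks Provably Classify Cartoon Images and Other Nonsmooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The images of an object with sharp edges, seen in varying poses, form a low-dimensional set that is not a smooth manifold. We study the task of classifying every point of two such sets with a ReLU network, convolutional or fully-connected, trained by gradient descent on the square loss. The classes need only be at positive distance and have finite box-counting dimension. In each fixed dimension, we prove that polynomial width, sample size and training time suffice. For convolutional networks, the samples need only cover the classes up to translation. For fully-connected networks on two curves, our bounds are polynomial where those of Wang, Buchanan, Gilboa and Wright are exponential, and they do not involve curvature. The main step is an exact representation of the labels by the neural tangent kernel (NTK) on an arbitrary low-dimensional set, with a norm bound independent of the ambient dimension.

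## 1 Introduction

Low-dimensional structure is a common explanation for the success of neural networks on images. Buchanan, Gilboa and Wright [2] turned this explanation into a model problem: given samples from two disjoint low-dimensional sets, does gradient descent find a network that labels *every* point of both sets correctly?

Wang, Buchanan, Gilboa and Wright [1] answered this for fully-connected networks and two five times differentiable closed curves. They require depth $L\ge\exp(C\cdot\text{length}\cdot\text{curvature})$, width about $L^{99}$, and $L^{10}$ samples. The depth must also be large in terms of the separation, the higher derivatives of the curves, and the number of near self-intersections.

Images do not fit this model. Moving a sharp edge by $t$ changes an image by about $\sqrt t$ in $L^2$, so the set of poses of a cartoon image is nowhere differentiable [3]. After pixelation, its lengths blow up with the resolution. Moreover, the networks used on images are convolutional, and a useful guarantee should reflect their invariance. The extension to cartoon images and convolutional networks is posed as an open direction in [1, Section 5].

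We carry out this extension. Our theorem applies to any two separated sets whose packing numbers grow polynomially, with no manifold structure. It covers convolutional networks with global average pooling, with all layers trained. The network, initialization, loss and algorithm of [1] are the case of an image with one pixel.

### 1.1 Related Work

**Networks and low-dimensional data.** The closest results are [1, 2]. For general separated sets, Dirksen et al. [4] show that two random ReLU layers make the classes linearly separable, at a width exponential in a power of the inverse separation. Liu and Yang [5] treat unions of convex sets. Neither paper analyzes the training of the network. Guarantees for gradient descent in the NTK regime [6], such as [7, 8, 9], assume that the tangent features represent the target well, and they bound an average error. We prove the representation property and bound the worst-case error.

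**Convolution and invariance.** Statistical gains from invariance are known for kernel regression on spheres and smooth manifolds [10, 11]. Langer and Schmidt-Hieber [12] study empirical risk minimization over convolutional networks for deformed templates. Sample complexity gaps between convolutional and fully-connected networks on particular tasks appear in [14, 15]. Our Proposition 3.4 uses their symmetry argument, which goes back to Ng [13].

**Techniques.** Controlling a ReLU network through the sparsity of its activation changes is an idea of Allen-Zhu, Li and Song [16]. Our pointwise error bound is a power function estimate, as in scattered data approximation [17]. Our certificate glues Taylor polynomials with a partition of unity, in the manner of Whitney's extension theorem. The difficulty is to do this in the NTK norm without paying for the ambient dimension.

## 2 Problem Formulation

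**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $c,C$ denote positive absolute constants. A set is *$r$-separated* if its pairwise distances exceed $r$. For a finitely supported signed measure $\lambda$, a function $g$ and a kernel $K$, put
$$\lambda(g)=\sum_x\lambda(x)g(x),\qquad K[\lambda]=\sum_{x,x'}\lambda(x)\lambda(x')K(x,x').$$

### 2.1 The Two Set Problem

Let $G$ be a finite abelian group of pixels, and let $\mathbb E_u$ denote the average over $u\in G$. A *signal* is a map $x:G\to\mathbb S^{n_0-1}$. We use the inner product $\langle x,x'\rangle=\mathbb E_u\langle x(u),x'(u)\rangle$, its norm $\|x\|$, and the shifts $x^u(v)=x(u+v)$.

The classes $\mathcal M_+,\mathcal M_-$ are nonempty, compact, shift-invariant sets of signals. Their union is $\mathcal M$, and $f_\star=\pm1$ on $\mathcal M_\pm$. We draw $x_1,\dots,x_N$ independently from a probability measure $\mu$ on $\mathcal M$.

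The network has $L$ hidden layers with $n$ channels each, and filter supports $S_1,\dots,S_L\subset G$. Starting from $h^0(x)=x(0)$, it computes
$$p^\ell(x)=|S_\ell|^{-1/2}\big(h^{\ell-1}(x^s)\big)_{s\in S_\ell},\qquad h^\ell(x)=[W^\ell p^\ell(x)]_+,\qquad f_\theta(x)=\mathbb E_u\langle a,h^L(x^u)\rangle .$$
The parameters are $\theta=(W^1,\dots,W^L,a)$. Initially all entries are independent, with law $\mathcal N(0,2/n)$ in each $W^\ell$ and $\mathcal N(0,1)$ in $a$. Training is
$$\theta_{k+1}=\theta_k-\frac\tau N\sum_{i=1}^N\zeta_k(x_i)\nabla f_{\theta_k}(x_i),\qquad \zeta_k=f_{\theta_k}-f_\star ,$$
where the derivative of the ReLU at $0$ is taken to be $0$.

We make two standing assumptions.

1. The last layer sees the whole image: if $s_\ell$ are independent and uniform on $S_\ell$, then $\frac12\le|G|\,\mathbb P(s_1+\dots+s_L=u)\le2$ for all $u$.
2. If $L=1$, then $\langle x,x'\rangle\ge0$ on $\mathcal M$. This is the angle condition of [1]. We do not need it for $L\ge2$.

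Let $F=|S_2+\dots+S_L|$ be the number of first-layer positions that feed one last-layer position, with $F=1$ if $L=1$.

For trivial $G$ this is the fully-connected network of [1], and $F=1$. For $P\times P$ images, take $G=\mathbb Z_P^2$ and a power of two $b$ dividing $P$. Use a first filter of side $P/b$, then $2\times2$ filters with dilations $P/b,2P/b,\dots,P/2$, then any number of $1\times1$ layers. Assumption 1 holds, and $F=b^2$.

To describe the infinite-width limit, put
$$\psi(t)=\frac t2\Big(1-\frac{\arccos t}\pi\Big),\qquad \sigma(t)=2\psi(t)+\frac{\sqrt{1-t^2}}\pi ,$$
$$t_1(x,x')=\mathbb E\langle x(s_1),x'(s_1)\rangle,\qquad t_{\ell+1}(x,x')=\mathbb E\,\sigma\big(t_\ell(x^{s_{\ell+1}},x'^{\,s_{\ell+1}})\big),$$
$$K(x,x')=\mathbb E_{u,v}\,\psi\big(t_L(x^u,x'^v)\big),\qquad \Sigma(x,x')=\mathbb E_{u,v}\,\sigma\big(t_L(x^u,x'^v)\big).$$
Here $nK$ is the contribution of $W^L$ to the limiting NTK, and $\Sigma$ is the limiting covariance of $f_{\theta_0}$. The functions $\psi$, $\sigma$ and $1-\sqrt{1-t^2}$ have nonnegative Taylor coefficients. Hence all these kernels are positive semidefinite, and
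$$\Sigma[\lambda]\le2K[\lambda]+\lambda(1)^2/\pi. \tag{2.1}$$

**Certificate Problem.** *Find $R$ such that $|\lambda(f_\star)|\le R\,K[\lambda]^{1/2}$ for every finitely supported signed measure $\lambda$ on $\mathcal M$.*

Equivalently, $f_\star$ should have norm at most $R$ in the reproducing kernel Hilbert space of $K$. The certificates of [1, 2] are approximate and depend on $\mu$. This version is exact and does not involve $\mu$.

### 2.2 Key Geometric Properties

**Separation.** Let $\Delta\in(0,1]$ be a lower bound on the distance between $\mathcal M_+$ and $\mathcal M_-$.

**Dimension.** Let $A,d\ge1$ be such that, for $0<r\le1$, every $r$-separated subset of $\mathcal M$ has at most $(A/r)^d$ points. Such a pair exists exactly when $\mathcal M$ has finite upper box-counting dimension.

**Orbit mass.** Put $d_G(x,x')=\min_u\|x-x'^u\|$ and
$$m(r)=\inf_{x\in\mathcal M}\mu\{x':d_G(x,x')\le r\}.$$
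This replaces the lower bound on the density in [1].

## 3 Main Results

**Theorem 3.1 (Certificates).** *There is an absolute constant $C_0\ge1$ such that, for every $g:\mathcal M\to[-1,1]$ that is constant on each class and every finitely supported signed measure $\lambda$ on $\mathcal M$,*
$$|\lambda(g)|\le R\,K[\lambda]^{1/2},\qquad R=(C_0AL/\Delta)^{2d+2}.$$

An exponent linear in $d$ is necessary. Take $G$ trivial and $M\ge(c/\Delta)^d$ points that are $\Delta$-separated in a cap of $\mathbb S^d$. For random labels $y_i$, the measure $\lambda=\sum y_i\delta_{x_i}$ has $\lambda(f_\star)=M$ and $\mathbb EK[\lambda]=M/2$. So some labeling needs $R\ge\sqrt M$.

**Theorem 3.2 (Generalization).** *There are absolute constants $C_1,C_2$ with the following property. Let $0<\delta\le1/e$,*
$$r=\frac1{\log(1/\delta)}\Big(\frac\Delta{C_1AL}\Big)^{4d+8},\qquad 0<m\le m(r),\qquad \Lambda=2dLF\log\frac{3Ann_0|G|}\delta .$$
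*Suppose that*
$$N\ge\frac8m\log\frac4{m\delta},\qquad \tau\le\frac1{nL},\qquad T:=n\tau k\ge\frac1{mr},\qquad n\ge T^{30}\Lambda^{C_2}.$$
*Then, with probability at least $1-\delta$,*
$$\sup_{x\in\mathcal M}|f_{\theta_k}(x)-f_\star(x)|\le\tfrac12 .$$
*In particular, the $k$-th iterate classifies every point of $\mathcal M$ correctly.*

With $\tau=1/(nL)$, it suffices to run $\lceil L/(mr)\rceil$ iterations. The quantities $F$, $n_0$ and $|G|$ enter only the width, and the last two only logarithmically.

To compare with [1], let $G$ be trivial. Let the classes be rectifiable curves, each of length at least $\Delta$, and let $\mu$ have density at least $\rho_{\min}$. We may take $d=1$, $A=\operatorname{len}(\mathcal M)+2$ and $m=\rho_{\min}r$. At any fixed depth, and up to logarithms, $O(\rho_{\min}^{-1}(A/\Delta)^{12})$ samples and $O(\rho_{\min}^{-1}(A/\Delta)^{24})$ iterations suffice, at polynomial width. Thus every instance covered by [1] is solved with polynomial resources. Corners and self-intersections are allowed.

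We next turn to images. Let $I^\pm_\omega:\mathbb R^2/\mathbb Z^2\to[-1,1]$ be two families of templates with pose parameter $\omega\in[0,1]^q$. Assume that, for some $V\ge1$, each template has total variation at most $V$ and
$$\|I_\omega^\pm-I^\pm_{\omega'}\|_{L^1}\le V|\omega-\omega'|_\infty .$$
Rotations, dilations and shears of a piecewise constant figure with edges of finite length are examples. For a real translation $t$, let $c_u$ be the mean of $I^\pm_\omega(\cdot+t)$ over pixel $u\in\mathbb Z_P^2$, and encode it as $x(u)=(\cos c_u,\sin c_u)$. These signals form $\mathcal M_\pm$. Under $\mu$, the sign, $\omega$ and $t$ are independent and uniform.

**Corollary 3.3 (Cartoon Images).** *If these classes are at distance at least $\Delta$ and $L\ge2$, then Theorem 3.2 applies at every resolution $P$ with*
$$d=2q+4,\qquad A=4\sqrt V,\qquad m=\tfrac12s^q\min\{1,Ps\}^2,\qquad s=r^2/(6V).$$

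For the architecture of Section 2.1 with fixed $b$ and $L$, the sample size and iteration count are therefore bounded independently of $P$, and the width is polylogarithmic in $P$. Once $P\ge1/s$, the translations contribute nothing to $m$. If also $q=0$, then $\lceil16\log(8/\delta)\rceil$ samples suffice for all real translations. Fully-connected networks cannot match this.

**Proposition 3.4.** *Let $0<w\le1/4$ and $P\ge4/w$. Let $I^\pm$ equal $\pm1$ on a square of side $w$ and $0$ elsewhere, so that $q=0$, $V=1$ and $\Delta=w/3$ are admissible. Train a fully-connected network of any size on the vectorized signals, from Gaussian initialization, for any fixed number of gradient steps. If $N<1/(16w^2)$, it classifies all of $\mathcal M$ correctly with probability at most $1/2$.*

## 4 Proof Sketch

### 4.1 Certificates without Charts

The first $L-1$ layers map $\mathcal M$ into the unit sphere of a Hilbert space, distorting distances by a factor $O(L)$. On the image, we need a power series that equals the labels and has small coefficient tensors. The Fourier analysis of [1] is unavailable, since there are no charts.

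We correct a residual at successively finer scales. At each scale we split the residual with a partition of unity, obtained by smoothing Voronoi cells with Gaussian noise. Its derivatives satisfy dimension-free bounds. We then replace each piece by a Taylor polynomial times a rational cutoff.

Such a step reduces the residual only where few pieces overlap, and box-counting dimension does not bound overlaps. We therefore correct only near points where a reference measure loses little mass at the next scale. Elsewhere the residual may grow, but the growth is charged to the lost mass, which the dimension assumption controls.

### 4.2 From Certificates to Every Point

Near initialization, training follows a linear iteration. Its error at $x$ is $\lambda_x(\zeta_0)$ for a signed measure $\lambda_x$. The energy $K[\lambda_x]$ is small when enough samples lie near the *orbit* of $x$, so Theorem 3.1 controls $\lambda_x(f_\star)$.

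The initial function $f_{\theta_0}$ needs separate treatment. In [1], large depth makes it nearly constant. We instead arrange that $\lambda_x$ is independent of the output weights. Then $\lambda_x(f_{\theta_0})$ is Gaussian, and (2.1) makes its variance small.

## 5 Discussion

**What depth is needed for.** The authors of [1] ask whether some low-dimensional geometries can be separated efficiently only by a deep NTK. Under their angle condition, and with "efficiently" meaning polynomially in each fixed dimension, Theorem 3.2 shows that one hidden layer always suffices. For convolutional networks we use depth only to let the receptive field cover the image.

**Remaining gaps.** The exponents are not optimized, and the absolute constants are very large. Our exponents of $L$ are worse than those in [1]; the gain on curves comes from being free to keep $L$ small. The width is polynomial in $F$. A network made only of $2\times2$ filters therefore has sample size and iteration count polylogarithmic in $P$, but our bound on its width is polynomial in $P$. Finally, the required width grows with the training time, so we make no claim about $k\to\infty$ at fixed width.

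## Appendix A. Proofs of the Main Results

We prove Theorem 3.2 and its applications here. The proof uses Theorem 3.1, proved in Appendix B, and the following proposition, proved in Appendix C. The standard facts we cite are stated in Appendix D.

Put $r_0=1/(nn_0|G|)$. Let $\mathcal N$ consist of all shifts of a maximal $r_0$-separated subset of $\mathcal M$, so that $\log|\mathcal N|\le\Lambda$. For $x\in\mathcal M$, let $\hat x$ be a nearest point of $\mathcal N$. Then $\|x-\hat x\|\le r_0$.

At initialization, let $\bar h(x)=\mathbb E_uh^L(x^u)$. Let $\sqrt n\,\Phi(x)$ be the Jacobian of $\bar h(x)$ with respect to the hidden weights, and put $\Theta(x,x')=\langle\Phi(x),\Phi(x')\rangle$. These objects do not depend on $a$.

**Proposition A.1.** *There is an absolute constant $C_3$ such that the following holds if $C_2$ is large enough, $n\ge\Lambda^{C_2}$ and $\varepsilon=\Lambda^{C_3}n^{-1/10}$.*

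*(a) With probability at least $1-\delta/4$ over the hidden weights, for all $x,x'\in\mathcal N$ and all signed measures $\lambda$ on $\mathcal N$,*
$$|\Phi(x)|^2\le L,\qquad |\Phi(x)-\Phi(x')|^2\le CL^3d_G(x,x')+\varepsilon, \tag{A.1}$$
$$K[\lambda]\le\Theta[\lambda]+\varepsilon\|\lambda\|_1^2,\qquad |\lambda(\bar h)|^2\le\Sigma[\lambda]+\varepsilon\|\lambda\|_1^2. \tag{A.2}$$

*(b) With probability at least $1-\delta/4$, for all $x,x'\in\mathcal M$ and all $\theta,\theta'$ within distance $n^{-1/3}$ of $\theta_0$,*
$$\big|n^{-1}\langle\nabla f_\theta(x),\nabla f_{\theta'}(x')\rangle-\Theta(\hat x,\hat x')\big|\le\varepsilon,\qquad |f_{\theta_0}(x)-f_{\theta_0}(\hat x)|\le\varepsilon,\qquad |f_{\theta_0}(x)|\le\Lambda^{C_3}. \tag{A.3}$$

### A.1 Proof of Theorem 3.2

Work on the events of Proposition A.1. Put $\Gamma=1+TL$ and $Z=1+\Lambda^{C_3}$. For any fixed $C$, the width hypothesis makes $T^3\Lambda^C\varepsilon$ as small as we wish once $C_2$ is large. Taking $C_1\ge C_0$, we also have $R^2\le1/r\le T$. In particular $\Gamma^2\varepsilon\le r$ and $r_0\le r<\Delta$.

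**Step 1: linear dynamics.** Define
$$\mathcal Tg(x)=g(x)-\frac{n\tau}N\sum_i\Theta(\hat x,\hat x_i)g(x_i).$$
Since $n\tau L\le1$, this map contracts the empirical $L^2$ norm. Summing its increments gives $\|\mathcal T^jg\|_\infty\le\Gamma\|g\|_\infty$ for $j\le k$.

We show by induction that, for $j\le k$,
$$|\theta_j-\theta_0|\le n^{-1/3},\qquad \|\zeta_j-\mathcal T^j\zeta_0\|_\infty\le1/16.$$
Suppose this holds up to some $j<k$. Then $\|\zeta_i\|_\infty\le2\Gamma Z$ for $i\le j$. By (A.1) and (A.3) the gradients have norm at most $\sqrt{2nL}$, so
$$|\theta_{j+1}-\theta_0|\le2T\Gamma Z\sqrt{2L/n}\le n^{-1/3}.$$

For absolutely continuous $y$, we have $([y]_+)'=\mathbf 1_{y>0}\,y'$ almost everywhere. So we may integrate $\nabla f_\theta(x)$ along each segment $[\theta_i,\theta_{i+1}]$. By (A.3) this gives $\|\zeta_{i+1}-\mathcal T\zeta_i\|_\infty\le n\tau\varepsilon\|\zeta_i\|_\infty$. Hence
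$$\|\zeta_{j+1}-\mathcal T^{j+1}\zeta_0\|_\infty\le2T\Gamma^2Z\varepsilon\le1/16,$$
which closes the induction.

For $x\in\mathcal N$, define a signed measure $\lambda_x$ on $\mathcal N$ by $\lambda_x(g)=(\mathcal T^k\hat g)(x)$, where $\hat g(y)=g(\hat y)$. It is independent of $a$, and $\|\lambda_x\|_1\le\Gamma$. Since $x$ and $\hat x$ have the same label,
$$|\zeta_k(x)-\lambda_{\hat x}(f_{\theta_0}-f_\star)|\le1/16+\Gamma\varepsilon\le1/8\qquad(x\in\mathcal M). \tag{A.4}$$

**Step 2: the energy of $\lambda_x$.** Take a maximal $2r$-separated subset of $\mathcal M$ for $d_G$. The balls of radius $r$ about its points are disjoint and have mass at least $m$, so there are at most $1/m$ of them. By Chernoff's bound they each contain at least $mN/2$ samples, except with probability $e^{-mN/8}/m\le\delta/4$. On this event, for every $x$ the set $I=\{i:d_G(x,x_i)\le3r\}$ has $|I|\ge mN/2$.

Let
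$$\mathcal C=\frac1N\sum_i\Phi(\hat x_i)\otimes\Phi(\hat x_i),\qquad \mathcal B=(\mathrm{Id}-n\tau\mathcal C)^k.$$
Then $\|\mathcal B\|_{\rm op}\le1$. Applying $\mathcal T^k$ to linear functionals of $\Phi$ shows that $\lambda_x(\Phi)=\mathcal B\Phi(x)$.

Let $\Phi_I$ be the mean of $\Phi(\hat x_i)$ over $i\in I$. For a unit vector $y$,
$$\langle y,\mathcal B\Phi_I\rangle^2\le\frac N{|I|}\langle\mathcal By,\mathcal C\mathcal By\rangle\le\frac2m\sup_{s\ge0}se^{-2Ts}\le\frac1{mT}\le r.$$
By (A.1), $|\Phi(x)-\Phi_I|^2\le CL^3r$. Therefore, for $x,x'\in\mathcal N$,
$$\Theta[\lambda_x]\le CL^3r,\qquad \Theta[\lambda_x-\lambda_{x'}]\le CL^3\|x-x'\|+\varepsilon. \tag{A.5}$$

**Step 3: the labels and the initial function.** Let $U=CRL^{3/2}$ with $C$ large. Theorem 3.1, (A.2) and (A.5) give
$$|\lambda_x(f_\star)|\le U\sqrt r. \tag{A.6}$$

Condition on the hidden weights and the sample. Then $Y_x=\lambda_x(f_{\theta_0})=\langle a,\lambda_x(\bar h)\rangle$ is a centered Gaussian process on $\mathcal N$. If $\|\lambda\|_1\le2\Gamma$, then (A.2), (2.1) and Theorem 3.1 with $g=1$ give
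$$|\lambda(\bar h)|^2\le CR^2\big(\Theta[\lambda]+\Gamma^2\varepsilon\big).$$
So $Y_x$ has standard deviation at most $U\sqrt r$. The increment $Y_x-Y_{x'}$ has standard deviation at most $U\|x-x'\|^{1/2}+\varepsilon_1$, where $\varepsilon_1=CR\Gamma\sqrt\varepsilon$.

At a radius $s\in[2\varepsilon_1,2U\sqrt r]$, the covering number of the process is at most $(4AU^2/s^2)^d$. At smaller radii it is at most $e^\Lambda$. By Dudley's bound, with probability at least $1-\delta/4$,
$$\max_x|Y_x|\le C\varepsilon_1\sqrt\Lambda+CU\sqrt{r\big(d\log(A/r)+\log(1/\delta)\big)}.$$
The first term is at most $1/8$ for large $C_2$, since $R^2\le T$. For the second, put $b=C_1AL/\Delta$. The definition of $r$ gives
$$R^2L^3r\big(d\log(A/r)+\log(1/\delta)\big)\le\Big(\frac{C_0}{C_1}\Big)^{4d+4}\frac{15d^2L^3\log b}{b^4}\le15d^2\Big(\frac{C_0}{C_1}\Big)^{4d+4}.$$
So for large $C_1$, the second term and (A.6) are each at most $1/8$, uniformly in $d$. With (A.4) we get $\|\zeta_k\|_\infty\le1/2$. The four failure probabilities sum to at most $\delta$. ∎

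### A.2 Cartoon Images

**Proof of Corollary 3.3.** Translation by $t$ changes a function of total variation $V$ by at most $V|t|$ in $L^1$. Pixel averaging and the encoding are contractions in $L^2$. So two signals of one class, coming from images $I,I'$, satisfy
$$\|x-x'\|^2\le2\|I-I'\|_{L^1}\le6V\max\{|t-t'|_\infty,|\omega-\omega'|_\infty\}.$$
Divide the parameter space into cubes of side at most $s=r^2/(6V)$. This shows that an $r$-separated set has at most $2(7V/r^2)^{q+2}\le(4\sqrt V/r)^{2q+4}$ points.

Shifting a signal changes $t$ by an element of $P^{-1}\mathbb Z^2$. Hence $d_G(x,x')\le r$ whenever the signs agree, $|\omega-\omega'|_\infty\le s$, and $t-t'$ is within sup-distance $s$ of this lattice. That event has probability at least $\frac12s^q\min\{1,Ps\}^2$. ∎

**Proof of Proposition 3.4.** A positive image has at least $(wP/2)^2$ pixels with $c_u=1$, while a negative image has all $c_u\le0$. So the classes are at distance at least $w\sin(1/2)\ge w/3$.

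Condition on the sample. Since $16w^2N<1$, some location is at sup-distance more than $2w$ from the center of every training square. The two signals $x_\pm$ centered there use pixels on which every training image vanishes.

Let $O$ flip the sign of the second channel on these pixels. This orthogonal map fixes every training signal and exchanges $x_+$ and $x_-$. The substitution $W^1\mapsto W^1O$ preserves the initial law and commutes with gradient descent. So $(f(x_+),f(x_-))$ is exchangeable, and $f(x_+)>0>f(x_-)$ has probability at most $1/2$. ∎

## Appendix B. Proof for the Certificate Problem

**Organization.** We first reduce Theorem 3.1 to a statement about power series. Section B.1 builds the local pieces, and Section B.2 combines them across scales. Symbols introduced in those two sections are local to them.

For a power series $H(x)=\sum_{k\ge1}\langle H_k,x^{\otimes k}\rangle$ with symmetric coefficient tensors, put $\|H\|_*=\sum_kk|H_k|$.

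**Proposition B.1.** *Let $X=X_+\cup X_-$ be a finite subset of the unit sphere of a Euclidean space. Suppose it satisfies the separation and dimension conditions with parameters $\Delta,A,d$. If $g:X\to[-1,1]$ is constant on each class, then some such $H$ equals $g$ on $X$ and has $\|H\|_*\le(CA/\Delta)^{2d+2}$.*

**Proof of Theorem 3.1.** Replace $\lambda$ by the average of its shifts. This changes neither $\lambda(g)$ nor $K[\lambda]$, and now $K[\lambda]=\psi(t_L)[\lambda]$.

On the finite support of $\lambda$, choose unit vectors $\phi(x)$ with $\langle\phi(x),\phi(x')\rangle=t_L(x,x')^2$. We have $t_L\ge0$, by Assumption 2 if $L=1$ and by $\sigma\ge0$ otherwise. Hence
$$2-2t_L\le|\phi(x)-\phi(x')|^2\le2(2-2t_L).$$
Lemma C.1 and Assumption 1 then give
$$\frac{\|x-x'\|}{2L}\le|\phi(x)-\phi(x')|\le2\|x-x'\|.$$
Apply Proposition B.1 to the image of $\phi$, with parameters $\Delta/(2L)$, $2A$ and $d$.

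The coefficient of $t^{2k}$ in $\psi(t)=t/4+t\arcsin(t)/(2\pi)$ is at least $ck^{-2}$ for $k\ge1$. So $|\lambda(\phi^{\otimes k})|^2\le Ck^2K[\lambda]$, and
$$|\lambda(g)|\le\sum_k|H_k|\,|\lambda(\phi^{\otimes k})|\le C\|H\|_*K[\lambda]^{1/2}.\qquad∎$$

### B.1 Local Norms and Local Pieces

For a unit vector $z$, use the coordinates $u=1-\langle x,z\rangle$ and $w=x-\langle x,z\rangle z$. Expand a function analytic near $z$ as
$$Q=\sum_{i,k}u^i\langle Q_{ik},w^{\otimes k}\rangle,$$
where $Q_{ik}$ is a symmetric tensor on $z^\perp$. Define
$$[Q]_{z,\rho}=\sum_{i,k}\rho^{2i+k}|Q_{ik}|.$$
This norm dominates $|Q(z)|$. It is submultiplicative, because symmetrization does not increase the norm of a tensor.

Let $z'$ be a unit vector, $\delta=|z-z'|$ and $\rho'\le1/2$. In the coordinates $(u',w')$ at $z'$,
$$u=\delta^2/2+\langle z,z'\rangle u'-\langle w',z-z'\rangle,\qquad w=(1-u')\Pi z'+\Pi w',$$
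where $\Pi$ projects onto $z^\perp$ and $|\Pi z'|\le\delta$. Substitution gives
$$[u-\delta^2/2]_{z',\rho'}\le\rho'^2+\delta\rho',\qquad [Q]_{z',\rho'}\le[Q]_{z,\delta+2\rho'}. \tag{B.1}$$
Every function below is an entire function divided by a polynomial with no zero in the closed unit ball. So the identity theorem justifies this re-expansion whenever the right side is finite.

**Lemma B.2 (Partition of unity).** *Let $Z$ be a finite nonempty set of unit vectors with Voronoi cells $V_z$. Let $\rho>0$ and $J\ge1$, and put*
$$\chi_z(x)=\mathbb P\big(x+\rho\sqrt{2/J}\,\xi\in V_z\big),$$
*where $\xi$ is standard Gaussian. These functions are entire and sum to one. For a unit vector $z'$ and $\rho'\le1$,*
$$[\chi_z]_{z',\rho'}\le\chi_z(z')^{1/2}e^{J\rho'^2/\rho^2}.$$
*If $\operatorname{dist}(z',Z)\le|z-z'|/3$, then $\chi_z(z')^{1/2}\le\exp\big(-J|z-z'|^2/(72\rho^2)\big)$.*

**Proof.** Put $s=\rho\sqrt{2/J}$, and write $\chi_z(z'+y)=\sum_k\langle T_k,y^{\otimes k}\rangle$. For a multi-index $\alpha$, the number $s^{|\alpha|}\partial^\alpha\chi_z(z')$ is the Gaussian inner product of $\mathbf 1_{V_z}(z'+s\xi)$ with the Hermite polynomial $\mathrm{He}_\alpha(\xi)$. Parseval's identity therefore gives
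$$\sum_kk!\,s^{2k}|T_k|^2=\chi_z(z').$$
Since $y=w'-u'z'$, the local norm is at most $\sum_k(2\rho')^k|T_k|$. Cauchy–Schwarz gives the first bound.

For the second, let $z''\in Z$ be nearest to $z'$. The cell $V_z$ lies in the half-space $\{|x-z|\le|x-z''|\}$. Every $x$ in this half-space satisfies $|z-z'|\le2|x-z'|+|z'-z''|$, and hence $|x-z'|\ge|z-z'|/3$. Now apply the one-dimensional Gaussian tail bound. ∎

**Lemma B.3 (Localized extension).** *Let $0<\epsilon\le10^{-5}$ and $0<\rho\le1$. Let $J$ be a positive integer and $z$ a unit vector. For a unit vector $z'$, write $\delta=|z-z'|$ and $[\cdot]'=[\cdot]_{z',\epsilon\rho}$. There is a rational function $h=h_z$ such that, for all $z'$,*
$$[h]',\ [1-h]'\le e^{1600\epsilon J},\qquad\text{and}\qquad [1-h]'\le e^{-J}\ \text{ if }\delta\le\rho/800. \tag{B.2}$$
*Moreover, if $[Q]_{z,\rho}\le e^J$, there is a rational $H$ with $H(0)=0$ and $\|H\|_*\le Ce^{5J}\rho^{-2}$ such that, for all $z'$,*
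$$[H-Qh]'\le2e^{-J/2}\ \text{ if }\delta\le\frac\rho{20},\qquad [H]'\le2e^{-J/2}\Big(\frac{20\delta}\rho\Big)^{-J}\ \text{ if }\delta>\frac\rho{20}. \tag{B.3}$$

**Proof.** Put $s=\rho/200$ and $\beta=200\epsilon$, and define
$$v=\frac{s^2}{s^2+u},\qquad h=\sum_{j=J}^{2J}\binom{2J}jv^j(1-v)^{2J-j}.$$

*The cutoff.* Let $v_0=v(z')=s^2/(s^2+\delta^2/2)$. By (B.1), $[v_0/v-1]'\le\beta^2+\beta/\sqrt2\le\beta$. The geometric series gives $[v-v_0]'\le2\beta v_0$. Thus
$$[v]'\le(1+2\beta)v_0,\qquad [1-v]'\le1-v_0+2\beta v_0\le1.$$
Both $h$ and $1-h$ are parts of the binomial expansion of $(v+(1-v))^{2J}$. So both have norm at most $(1+4\beta)^{2J}\le e^{1600\epsilon J}$. Bounding the sum of the binomial coefficients by $4^J$ also gives
$$[h]'\le(5v_0)^J\le(10s^2/\delta^2)^J,\qquad [1-h]'\le\big(5(\delta^2/(2s^2)+2\beta)\big)^J.$$
The last bound is at most $e^{-J}$ for $\delta\le s/4$. This proves (B.2).

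*The error.* Let $P$ consist of the terms of $Q$ with $2i+k\le J$, and put $H=Ph-P(0)h(0)$.

If $\delta\le\rho/20$, then (B.1) gives
$$[Q-P]'\le[Q-P]_{z,\rho/10}\le(e/10)^J\le e^{-J},$$
and so $[Qh-Ph]'\le e^{-J/2}$.

If $\delta>\rho/20$, then $[P]'\le[P]_{z,2\delta}\le(20e\delta/\rho)^J$, and so
$$[Ph]'\le(e/10)^J(20\delta/\rho)^{-J}.$$

At the origin, $u=1$ and $w=0$. Hence $|P(0)h(0)|\le(e/\rho)^J(4s^2)^J\le e^{-J}(\rho/40)^J$. Since $\delta\le2$, (B.3) follows.

*The norm.* Put $b=1+s^2/2$, and use the submultiplicative norm $\|H\|_b=\sum_{k\ge0}b^k|H_k|$. With $t=\langle x,z\rangle$ we have $v=\sum_{l\ge0}\pi_lt^l$, where $\pi_l=s^2(1+s^2)^{-l-1}$. Therefore
$$\|v\|_b=2,\qquad \|1-v\|_b\le3,\qquad \|uv\|_b=s^2\|1-v\|_b\le\rho^2.$$

Let $T$ be a symmetric $k$-tensor on $z^\perp$ with $k\ge1$. The coefficient tensor of $t^l\langle T,w^{\otimes k}\rangle$ is the mean of $\binom{l+k}k$ mutually orthogonal tensors of norm $|T|$. Its norm is thus $|T|\binom{l+k}k^{-1/2}$. If $l=l_1+\dots+l_k$, then
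$$\binom{l+k}k\ge(1+l/k)^k\ge\prod_j(1+l_j).$$
Expanding $v^k$, we obtain
$$\big\|v^k\langle T,w^{\otimes k}\rangle\big\|_b\le|T|\Big(\sum_{l\ge0}\frac{\pi_lb^{l+1}}{\sqrt{1+l}}\Big)^k\le|T|\rho^k,$$
because the sum is at most $s^2\int_0^\infty y^{-1/2}e^{-ys^2/(2+2s^2)}dy\le3s$.

It follows that $\|Pv^J\|_b\le2^J[P]_{z,\rho}\le(2e)^J$. Also $\|h/v^J\|_b\le12^J$. Finally $k\le b^k/(b-1)$, so
$$\|H\|_*\le2s^{-2}(24e)^J\le Ce^{5J}\rho^{-2}.\qquad∎$$

### B.2 Proof of Proposition B.1

Let $\epsilon\le10^{-5}$ be a small absolute constant, and put
$$p=16d+24,\qquad J=\lceil10^8p\log(1/\epsilon)\rceil,\qquad \rho_j=\epsilon^j\Delta .$$
We take $\epsilon$ small enough that $1600\epsilon J\le p$. Until Step 4, the constants $C$ do not depend on $\epsilon$.

Let $Y_j$ be a maximal $\rho_j$-separated subset of $X$. Define a probability measure and its potentials by
$$\nu=\sum_{j\ge0}2^{-j-1}\operatorname{Unif}(Y_j),\qquad U_j(z)=\int\big(1+|z-y|/\rho_j\big)^{-p}d\nu(y).$$
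For $z,z'\in X$,
$$2^{-p-j-1}(\rho_j/A)^d\le U_j(z)\le1,\qquad U_{j+1}(z)\le U_j(z),\qquad \frac{U_j(z')}{U_j(z)}\le\Big(1+\frac{|z-z'|}{\rho_j}\Big)^p. \tag{B.4}$$

We construct rational functions $H^{(j)}$, vanishing at the origin, such that
$$[g(z)-H^{(j)}]_{z,\rho_j}\le E_j(z):=\epsilon^{jp/8}/U_j(z)\qquad(z\in X). \tag{B.5}$$
Start with $H^{(0)}=0$. Assume (B.5) for some $j$, and write $\rho=\rho_j$.

**Step 1: choosing the centers.** Call $z\in X$ *good* if $U_{j+1}(z)\ge\epsilon^{p/2}U_j(z)$. Let $Z$ be a maximal $\rho/2400$-separated set of good points. The closed balls $B_z$ of radius $\rho/4800$ about the points of $Z$ are disjoint.

Outside $B_z$, the integrand of $U_{j+1}(z)$ is at most $(4801\epsilon)^p$ times that of $U_j(z)$. So for small $\epsilon$,
$$\nu(B_z)\ge U_{j+1}(z)-(4801\epsilon)^pU_j(z)\ge\tfrac12\epsilon^{p/2}U_j(z)\qquad(z\in Z).$$

Fix any $z'\in X$, and put $y_z=|z-z'|/\rho$. By disjointness and (B.4),
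$$U_j(z')\ge2^{-p}\sum_{z\in Z}\nu(B_z)(1+y_z)^{-p}\ge2^{-p-1}\epsilon^{p/2}U_j(z')\sum_{z\in Z}(1+y_z)^{-2p}.$$
This gives the overlap bound
$$\sum_{z\in Z}(1+y_z)^{-2p}\le C^p\epsilon^{-p/2}. \tag{B.6}$$
In particular, $Z'=\{z\in Z:y_z\le1/20\}$ has at most $C^p\epsilon^{-p/2}$ points.

**Step 2: the correction.** Let $\chi_z$ be the partition of Lemma B.2. For $z\in Z$, we have $[(g(z)-H^{(j)})\chi_z]_{z,\rho}\le e^JE_j(z)$. Apply Lemma B.3 to this function divided by $E_j(z)$, and multiply the result by $E_j(z)$. Add these corrections, over all $z\in Z$, to $H^{(j)}$ to obtain $H^{(j+1)}$. If $Z$ is empty, nothing is added.

Write $[\cdot]'=[\cdot]_{z',\rho_{j+1}}$. The points of $Z'$ lie in the class of $z'$, since $\rho\le\Delta$. Therefore
$$g(z')-H^{(j+1)}=\big(g(z')-H^{(j)}\big)\Omega+\mathrm{Err},\qquad \Omega=1-\sum_{z\in Z'}\chi_zh_z .$$
By (B.3), (B.4), (B.6) and $J\ge3p$,
$$[\mathrm{Err}]'\le2e^{-J/2}E_j(z')\sum_{z\in Z}\frac{(1+y_z)^p}{\max\{1,20y_z\}^J}\le C^p\epsilon^{p/2}E_j(z').$$

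**Step 3: the new residual.** For every $z'$, Lemma B.2, (B.2) and Cauchy–Schwarz give
$$[\Omega]'\le1+C^p\sum_{z\in Z'}\chi_z(z')^{1/2}\le1+C^p|Z'|^{1/2}\le C^p\epsilon^{-p/4}.$$

If $z'$ is good, we do better. Write
$$\Omega=\sum_{z\in Z'}\chi_z(1-h_z)+\sum_{z\in Z\setminus Z'}\chi_z .$$
A term with $y_z\le1/800$ has norm at most $C^pe^{-J}$ by (B.2). If $y_z>1/800$, then $\operatorname{dist}(z',Z)\le\rho/2400\le|z-z'|/3$. By Lemma B.2, such a term has norm at most
$$C^pe^{-Jy_z^2/72}\le C^pe^{-10^{-8}J}e^{-py_z^2}.$$
In both cases the norm is at most $C^p\epsilon^p(1+y_z)^{-2p}$. By (B.6), $[\Omega]'\le C^p\epsilon^{p/2}$.

Now fix $\epsilon$ so small that the accumulated constant $C$ is at most $\epsilon^{-1/8}$. We have shown that
$$[g(z')-H^{(j+1)}]'\le\begin{cases}\epsilon^{3p/8}E_j(z')&\text{if $z'$ is good,}\\ \epsilon^{-3p/8}E_j(z')&\text{otherwise.}\end{cases}$$
In the first case use $1/U_j\le1/U_{j+1}$. In the second, the definition of goodness gives $1/U_j\le\epsilon^{p/2}/U_{j+1}$. Either way the bound is at most $E_{j+1}(z')$. This proves (B.5) for $j+1$.

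**Step 4: summation.** With $\epsilon$ fixed, $J\le Cd$. Using $|Z|\le(2400A/\rho_j)^d$, (B.4) and $p/8=2d+3$,
$$\|H^{(j+1)}-H^{(j)}\|_*\le C|Z|e^{5J}\rho_j^{-2}\max_zE_j(z)\le C^dA^{2d}\Delta^{-2d-2}(2\epsilon)^j.$$
So $H^{(j)}$ converges in $\|\cdot\|_*$, and hence uniformly on the unit ball, to a series $H$ with the claimed norm. By (B.4), $E_j\to0$ on $X$. Thus $H=g$ on $X$. ∎

## Appendix C. Bounds for the Random Network

**Organization.** We bound distances in the limiting network and record estimates for one random layer. We then prove the two parts of Proposition A.1.

### C.1 Limiting Distances and a Single Layer

**Lemma C.1.** *Let $\mathcal D_\ell=\mathbb E|x(s_1+\dots+s_\ell)-x'(s_1+\dots+s_\ell)|^2$. Then $\ell^{-2}\mathcal D_\ell\le2-2t_\ell(x,x')\le\mathcal D_\ell$.*

**Proof.** A layer maps a squared distance $y\in[0,4]$ to $\varphi(y)=2-2\sigma(1-y/2)$. We have $\varphi(0)=0$ and
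$$\varphi'(y)=1-\tfrac2\pi\arcsin(\sqrt y/2)\in[1-\sqrt y/2,\,1].$$
So $\varphi$ is increasing and concave, and $y-y^{3/2}/3\le\varphi(y)\le y$. The upper bound follows by induction.

Let $E_1=4$ and $E_{\ell+1}=\varphi(E_\ell)$. Then $2-2t_\ell\le E_\ell$ for all pairs of signals. By concavity, $\varphi(y)\ge yE_{\ell+1}/E_\ell$ on $[0,E_\ell]$. Induction gives $2-2t_\ell\ge E_\ell\mathcal D_\ell/4$. Finally $E_\ell\ge4/\ell^2$ by induction, because $(1-\frac2{3\ell})(1+\frac1\ell)^2\ge1$. ∎

**Lemma C.2.** *Let $W$ have $n$ rows and independent $\mathcal N(0,2/n)$ entries. Fix a matrix $V$ and nonzero vectors $p,p'$ at angle $\alpha$. Let $D,D'$ be the diagonal indicators of $Wp>0$ and $Wp'>0$. For $0<\eta\le1$, each of the following fails with probability at most $2e^{-cn\eta^2}$:*

1. $\big|\langle[Wp]_+,[Wp']_+\rangle-|p||p'|\sigma(\cos\alpha)\big|\le\eta|p||p'|$.
2. $\big|\frac2n\operatorname{tr}(DD')-(1-\alpha/\pi)\big|\le\eta$.
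3. $|DWV|^2\le(1+\eta)|V|^2$. *This also holds when $p=0$.*
4. $|(D-D')WV|^2\le(2\alpha+\eta)|V|^2$.
5. *At most $2\eta n$ coordinates of $Wp$ have magnitude at most $\eta|p|/\sqrt n$.*

**Proof.** After normalization, each quantity is an average over the rows of independent variables with subexponential norm at most $C$. By Bernstein's inequality it suffices to compute the means.

For 1 and 2, these are the arc-cosine formulas. For 3, the symmetry $W\mapsto-W$ shows that the mean is $|V|^2$. For 5, each coordinate qualifies with probability at most $\eta$.

For 4, split a column $v$ of $V$ into components in and orthogonal to a plane containing $p$ and $p'$. For standard Gaussian $\xi$, polar coordinates in that plane give
$$\mathbb E\big[\langle\xi,v\rangle^2;\ \langle\xi,p\rangle\langle\xi,p'\rangle<0\big]\le2\alpha|v|^2/\pi.$$
So the mean is at most $4\alpha|V|^2/\pi$. ∎

Below, $\eta=n^{-1/5}$. We apply Lemma C.2 at every layer, conditionally on the earlier layers, for all points and pairs of points in $\mathcal N$. The total failure probability is at most $CL|\mathcal N|^2e^{-cn^{3/5}}\le\delta/20$.

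### C.2 Proof of Proposition A.1(a)

By item 1, $|p^\ell(x)|^2$ lies between $(1-\eta)^{\ell-1}$ and $(1+\eta)^{\ell-1}$. The function $\sigma$ is $1$-Lipschitz and bounded by one. So each layer adds at most $CL\eta$ to the error in inner products, and
$$|\langle p^\ell(x),p^\ell(x')\rangle-t_\ell(x,x')|\le CL^2\eta,\qquad |\langle h^L(x),h^L(x')\rangle-\sigma(t_L(x,x'))|\le CL^2\eta. \tag{C.1}$$
Averaging over shifts gives the second inequality in (A.2).

Let $\sqrt n\,\Phi^\ell(x)$ be the Jacobian of $h^\ell(x)$ with respect to $(W^1,\dots,W^\ell)$, so that $\Phi(x)=\mathbb E_u\Phi^L(x^u)$. Let $D$ be the activation pattern of layer $\ell$ at $x$. Then
$$\Phi^\ell(x)=\big[\,DW^\ell V,\ \ n^{-1/2}D\otimes p^\ell(x)^\top\big],\qquad V=|S_\ell|^{-1/2}\big(\Phi^{\ell-1}(x^s)\big)_{s\in S_\ell}, \tag{C.2}$$
with $V=0$ when $\ell=1$.

For $\ell=L$, the second block has kernel $n^{-1}\operatorname{tr}(DD')\langle p^L(x),p^L(x')\rangle$. This is within $CL\sqrt\eta$ of $\psi(t_L(x,x'))$, by item 2, (C.1) and the $\frac12$-Hölder continuity of $\arccos$. The first block has a positive semidefinite kernel. Averaging over shifts gives the first inequality in (A.2).

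Items 2 and 3 give, by induction, $|\Phi^\ell(x)|^2\le\ell(1+\eta)^\ell/2\le L$.

For differences, put $\varsigma=\sqrt{2-2t_\ell(x,x')}+L\sqrt\eta$. By (C.1), the distance and the angle between $p^\ell(x)$ and $p^\ell(x')$ are at most $C\varsigma$. Write the difference of the first blocks in (C.2) as
$$DW^\ell(V-V')+(D-D')W^\ell V',$$
and split the second blocks in the same way. Items 2–4 give
$$|\Phi^\ell(x)-\Phi^\ell(x')|\le(1+\eta)|V-V'|+C\sqrt{L\varsigma}.$$

Let $e_\ell$ be the root mean square of the left side over the pairs $(x^u,x'^u)$. The root mean square of $|V-V'|$ is then $e_{\ell-1}$. By Lemma C.1, the mean of $\varsigma$ is at most $\|x-x'\|+L\sqrt\eta$. Iterating,
$$|\Phi(x)-\Phi(x')|^2\le e_L^2\le CL^3\big(\|x-x'\|+L\sqrt\eta\big).$$
Since $\Phi$ is shift-invariant, (A.1) follows. ∎

### C.3 Proof of Proposition A.1(b)

Fix $x\in\mathcal N$. The feature $h^L(x)$ depends on layer $\ell$ only at the positions $G_\ell=S_{\ell+1}+\dots+S_L$, where $G_L=\{0\}$ and $|G_\ell|\le F$. Stack the initial preactivations $W^\ell p^\ell(x^v)$, for $1\le\ell\le L$ and $v\in G_\ell$, into one vector $z$ of length at most $nLF$. It satisfies
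$$z=b+\mathcal W[z]_+,\qquad |[z]_+|\le2\sqrt{LF}.$$
Here $b$ holds the first layer, and $\mathcal W$ is block subdiagonal with blocks
$$\mathcal W^\ell y=(W^\ell P_vy)_{v\in G_\ell},\qquad P_vy=|S_\ell|^{-1/2}(y_{v+s})_{s\in S_\ell}.$$
Note that $\sum_v|P_vy|^2\le|y|^2$. Let $D$ be the indicator of $z>0$, and put $B=(I-\mathcal WD)^{-1}\mathcal W$.

**Step 1: sparse changes of activation.** The nonzero blocks of $B$ are
$$B_{j\ell}=\mathcal W^jD^{j-1}\mathcal W^{j-1}\cdots D^{\ell+1}\mathcal W^{\ell+1}\qquad(j>\ell).$$
Fix unit vectors $y,y'$. Apply item 3 with accuracy $1/L$ at each position and layer. This shows that $\tilde y=D^{j-1}\mathcal W^{j-1}\cdots D^{\ell+1}\mathcal W^{\ell+1}y$ has norm at most $2$, except with probability $2LFe^{-cn/L^2}$. Given such a $\tilde y$, the variable $\langle y',\mathcal W^j\tilde y\rangle$ is centered Gaussian with variance
$$\frac2n\Big|\sum_vy'_v(P_v\tilde y)^\top\Big|^2\le\frac8n.$$
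So $|\langle y',B_{j\ell}y\rangle|\le1/(4L)$, except with probability $CLFe^{-cn/L^2}$.

Let $s=\lfloor c'n/\Lambda^3\rfloor$ with $c'$ small. Take a $1/4$-net of the unit sphere on each set of $s$ coordinates; this gives at most $(9nF)^s$ vectors on each side. Take a union bound over these vectors, the blocks, and $x\in\mathcal N$. Except with probability $\delta/20$, every $s\times s$ submatrix of every $B_{j\ell}$ has operator norm at most $1/(2L)$. Hence every $s\times s$ submatrix of $B$ has operator norm at most $1/2$. Partitioning the coordinates gives $\|B\|_{\rm op}\le\lceil nLF/s\rceil\le\Lambda^C$.

Let $D'$ be diagonal with entries in $[0,1]$, differing from $D$ in at most $s$ places. Put $\Xi=D'-D$, and let $\Pi$ project onto those places. Then
$$I-\mathcal WD'=(I-\mathcal WD)(I-B\Xi),\qquad (I-\mathcal WD)^{-1}=I+BD,$$
$$(I-B\Xi)^{-1}=I+B\Xi\sum_{i\ge0}(\Pi B\Xi)^i,\qquad \|\Pi B\Xi\|_{\rm op}\le\tfrac12.$$
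One more Neumann series gives
$$\big\|(I-(\mathcal W+E)D')^{-1}\big\|_{\rm op}\le\Lambda^C\qquad\text{whenever }\|E\|_{\rm op}\le n^{-1/3}. \tag{C.3}$$

**Step 2: the forward pass.** Except with probability $Ce^{-cn}$, the initialization has $|W^1|\le2\sqrt{n_0|G|}$ and $|a|\le2\sqrt n$. Let $\|\tilde x-x\|\le r_0$ and $\omega=|\theta-\theta_0|\le n^{-1/3}$. Each pixel changes by at most $\sqrt{|G|}\,r_0$. So the new preactivations satisfy
$$\tilde z=\tilde b+(\mathcal W+E)[\tilde z]_+,\qquad \|E\|_{\rm op}\le\omega,\qquad |\tilde b-b|\le\sqrt F(\omega+2/n).$$

Write $[\tilde z]_+-[z]_+=D'(\tilde z-z)$. Here $D'$ is diagonal with entries in $[0,1]$, and it equals $D$ wherever the activation is unchanged. Then
$$(I-(\mathcal W+E)D')(\tilde z-z)=\tilde b-b+E[z]_+.$$

Suppose for the moment that $|\tilde z-z|\le n^{-3/10}$. By item 5, at most $2LF\eta n$ coordinates have $|z_i|\le\eta/(2\sqrt n)$. At most $4n|\tilde z-z|^2/\eta^2$ of the others can change sign. So at most $6LFn^{4/5}\le s$ activations change, and (C.3) gives
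$$|\tilde z-z|\le\Lambda^C(\omega+1/n)\le\tfrac12n^{-3/10}. \tag{C.4}$$
Now scale $(\tilde b-b,E)$ continuously up from zero. Since $\tilde z$ varies continuously, $|\tilde z-z|$ never reaches $n^{-3/10}$. Thus (C.4) and the bound on activation changes hold unconditionally.

**Step 3: the backward pass.** Regard $a$ as a vector supported on the last block of $z$. The gradient of $\langle a,h^L(x)\rangle$ with respect to $W^\ell$ is $\sum_{v\in G_\ell}\beta_v^\ell\,p^\ell(x^v)^\top$, where
$$\beta=D\gamma,\qquad \gamma=a+\mathcal W^\top\beta=a+B^\top Da.$$
Given the hidden weights, each coordinate of $\gamma$ is centered Gaussian with variance at most $\Lambda^C$. Except with probability $\delta/20$, we have $\max_i|\gamma_i|\le\Lambda^C$ for all $x\in\mathcal N$. Hence $|\beta|\le\Lambda^C\sqrt n$.

Let $\tilde D,\tilde a,\tilde\beta$ be the perturbed quantities. Subtracting the two backward equations gives
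$$(I-(\mathcal W+E)\tilde D)^\top(\tilde\beta-\beta)=\tilde D(\tilde a-a)+\tilde DE^\top\beta+(\tilde D-D)\gamma.$$
By (C.3) and the count in Step 2, $|\tilde\beta-\beta|\le\Lambda^Cn^{2/5}$. The gradient with respect to $a$ is $h^L$. It and the patches $p^\ell$ change by at most $\Lambda^Cn^{-1/3}$.

All of this applies to each shift of $x$, since $\mathcal N$ is shift-invariant. Averaging over shifts, and using (C.4) with $\omega=0$ for the second bound,
$$|\nabla f_\theta(\tilde x)-\nabla f_{\theta_0}(x)|\le\Lambda^Cn^{2/5},\qquad |f_{\theta_0}(\tilde x)-f_{\theta_0}(x)|\le\Lambda^Cn^{-1/2}. \tag{C.5}$$

**Step 4: averaging out the output weights.** For $x,x'\in\mathcal N$,
$$n^{-1}\langle\nabla f_{\theta_0}(x),\nabla f_{\theta_0}(x')\rangle=a^\top\Phi(x)\Phi(x')^\top a+n^{-1}\langle\bar h(x),\bar h(x')\rangle.$$
The last term is at most $4/n$.

The formulas of Step 3 bound the hidden-weight gradient by $\Lambda^C|a|$ for every vector $a$. So $\|\Phi(x)\|_{\rm op}\le\Lambda^Cn^{-1/2}$, and hence $|\Phi(x)\Phi(x')^\top|\le\Lambda^Cn^{-1/2}$. By the Hanson–Wright inequality, the first term is within $\Lambda^Cn^{-1/2}$ of $\Theta(x,x')$ for all pairs, except with probability $\delta/40$.

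Finally, $f_{\theta_0}(x)$ is conditionally centered Gaussian with variance at most $4$. So $|f_{\theta_0}|\le C\sqrt\Lambda$ on $\mathcal N$, except with probability $\delta/40$.

Combining these bounds with (C.5) gives (A.3). The failure probabilities sum to at most $\delta/4$. ∎

## Appendix D. Auxiliary Results

The first four facts can be found in [18], and the last in [19].

**Bernstein's inequality.** For $0<\eta\le1$, the mean of $n$ i.i.d. variables with subexponential norm at most $C$ is within $\eta$ of its expectation, except with probability $2e^{-cn\eta^2}$.

**Chernoff's bound.** A binomial variable with mean at least $M$ is smaller than $M/2$ with probability at most $e^{-M/8}$.

**Hanson–Wright inequality.** For a standard Gaussian vector $a$, a square matrix $M$ and $y\ge1$, we have $|a^\top Ma-\operatorname{tr}M|\le Cy|M|$, except with probability $2e^{-y}$.

**Dudley's bound.** Let $(Y_x)$ be a finite centered Gaussian process with standard deviations at most $s_0$. Let $\mathsf N(s)$ be its covering numbers in the $L^2$ metric. For $y\ge1$, except with probability $2e^{-y}$,
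$$\max_x|Y_x|\le C\int_0^{2s_0}\sqrt{\log\mathsf N(s)}\,ds+Cs_0\sqrt y .$$

**Arc-cosine formulas.** For standard Gaussian $\xi$ and unit vectors $p,p'$ at angle $\alpha$,
$$2\,\mathbb P\big(\langle\xi,p\rangle>0,\ \langle\xi,p'\rangle>0\big)=1-\frac\alpha\pi,\qquad 2\,\mathbb E\,[\langle\xi,p\rangle]_+[\langle\xi,p'\rangle]_+=\sigma(\cos\alpha).$$
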